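# A Short Convergence Proof for the Adaptive Projection Gradient Method in Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization of a ratio $f/g$ over a closed convex subset of a Euclidean space. The function $f$ is convex, $g$ is concave, both have Lipschitz gradients, and on the feasible set $f$ is nonnegative while $g$ is positive and bounded above. Prangprakhon, Feesantia and Nimana introduced the adaptive projection gradient method for this problem. Their main theorem states that its iterates converge to a solution whenever one exists. We give a short, self-contained proof of this theorem. One inequality, tested at the current iterate and at a solution, produces a nonincreasing quantity that controls both the iterates and the objective values. The proof needs no subdifferential calculus, no limit in an optimality condition and no Opial-type lemma. It also gives the $O(1/N)$ bound for the last objective value and covers a branch of the step-size rule that the original argument leaves untreated.

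## 1. Introduction

Objectives that measure cost per unit of output lead to the minimization of a ratio of two functions. The theory and applications of such problems are surveyed in [1]. The problem studied here is

$$
\theta^*:=\min_{x\in C}\frac{f(x)}{g(x)}, \tag{1}
$$

where $C\subset\mathbb R^d$ is nonempty, closed and convex, under the following assumptions.

**$(A_f)$** $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, $\nabla f$ is $L_f$-Lipschitz, and $f\ge0$ on $C$.

**$(A_g)$** $g:\mathbb R^d\to\mathbb R$ is concave and differentiable, $\nabla g$ is $L_g$-Lipschitz, and $0<g\le M$ on $C$ for a constant $M$.

We write $\mathcal S$ for the set of minimizers of (1) and assume throughout that $\mathcal S\neq\emptyset$.

Dinkelbach's method [2] minimizes $f-\theta_ng$ over $C$ at each iteration, where $\theta_n$ is the current value of the ratio. Boţ and Csetnek [3] replaced this subproblem by a gradient step for $g$ and a proximal step for $f$. Prangprakhon, Feesantia and Nimana [4] then introduced the adaptive projection gradient method, which takes gradient steps for both functions and projects onto $C$. Their main result [4, Theorem 1] is that the whole sequence of iterates converges to a point of $\mathcal S$. Related subgradient methods with fixed-point constraints are studied in [5], where convergence is subsequential unless $f$ is strongly convex.

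The only proof of this theorem known to us is the one in [4]. It shows that the squared displacements are summable, writes each step as a normal cone inclusion, and passes to the limit using the closedness of the subdifferential. It then deduces that cluster points are optimal and applies a variant of Opial's lemma. The closest proofs for other methods, [3, Theorem 7] and [6, Theorem 10], also pass through vanishing displacements and the stationarity of cluster points.

Our aim is to remove that part of the argument altogether. We show that, for every $z\in\mathcal S$, the quantity

$$
E_n(z):=\|x_n-z\|^2+2\eta_1M(\theta_n-\theta^*) \tag{2}
$$

decreases at each step by at least a fixed positive multiple of $\theta_n-\theta^*$. Here $x_n$ is the iterate and $\eta_1$ is the first step size. Convergence and the rate follow directly.

The ingredients have precedents. Inequality (4) below is the standard estimate for a projected gradient step [7, Lemma 2.3]. Testing such an estimate first at the current iterate, to see that the ratio decreases, and then at a solution, with $g$ bounded by $M$, is done in [3]. A combination like (2) appears in Yuan's rate for coordinate descent [8, Theorem 5.20]. Taking a cluster point as the reference point is the classical Fejér argument, used for quasiconvex objectives in [6,9]. Our contribution is to show that these steps alone prove the theorem of [4] in full.

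Section 2 records two elementary facts. Section 3 states the algorithm and proves the results. Section 4 works out an example, and Section 5 concludes.

## 2. Preliminaries

Let $P_C(u)$ denote the point of $C$ nearest to $u\in\mathbb R^d$. We use two textbook facts, whose proofs we include.

**Proposition 1.** *If $p=P_C(u)$ and $x\in C$, then $\langle u-p,\,p-x\rangle\ge0$.*

**Proof.** The function $t\mapsto\|u-p+t(p-x)\|^2$ attains its minimum over $[0,1]$ at $t=0$, so its derivative there is nonnegative. □

**Proposition 2.** *If $h:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient, then for all $u,v,x\in\mathbb R^d$,*

$$
h(v)-h(x)\le\langle\nabla h(u),\,v-x\rangle+\tfrac L2\|v-u\|^2 .
$$

**Proof.** Add the convexity inequality $h(u)-h(x)\le\langle\nabla h(u),u-x\rangle$ to

$$
h(v)-h(u)=\int_0^1\langle\nabla h(u+t(v-u)),\,v-u\rangle\,dt\le\langle\nabla h(u),\,v-u\rangle+\tfrac L2\|v-u\|^2 . \qquad\square
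$$

## 3. Algorithm and Convergence Results

For an iterate $x_n\in C$, put

$$
\theta_n:=\frac{f(x_n)}{g(x_n)},\qquad h_n:=f-\theta_ng,\qquad L_n:=L_f+\theta_nL_g .
$$

Since $\theta_n\ge\theta^*\ge0$, the function $h_n$ is convex with an $L_n$-Lipschitz gradient. By definition,

$$
h_n(x)=g(x)\left(\frac{f(x)}{g(x)}-\theta_n\right)\qquad\text{for all }x\in C. \tag{3}
$$

In this notation, the method of [4] reads as follows. We interpret $a/0$ as $+\infty$, so the Lipschitz constants may vanish.

> **Algorithm 1** (Adaptive projection gradient method [4]).
>
> **Initialization:** Fix $x_1\in C$, $\underline\eta>0$ and $a\in(0,1)$, and let $\eta_1=\min\{g(x_1)/M,\ a/L_1\}$. For $n=1,2,\dots$, perform two steps.
>
> **Step 1:** Compute $x_{n+1}=P_C\big(x_n-\eta_n\nabla h_n(x_n)\big)$.
>
> **Step 2:** Compute
> $$\eta_{n+1}=\begin{cases}\eta_n, & \eta_n\le\underline\eta,\\ \min\{\eta_n\,g(x_{n+1})/M,\ a/L_{n+1}\}, & \eta_n>\underline\eta.\end{cases}$$

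**Lemma 1.** *The step sizes are nonincreasing, and $\eta_\infty:=\inf_n\eta_n>0$.*

**Proof.** From $0<g\le M$ on $C$ we get $0<\eta_{n+1}\le\eta_n$. Either every step size exceeds $\underline\eta$, or the sequence is eventually constant. □

The next lemma contains the inequality on which the proof rests.

**Lemma 2.** *For every $n\ge1$, we have $\theta_{n+1}\le\theta_n$ and*

$$
2\eta_n\big(h_n(x_{n+1})-h_n(x)\big)\le\|x_n-x\|^2-\|x_{n+1}-x\|^2\qquad\text{for all }x\in C. \tag{4}
$$

**Proof.** Suppose that $\eta_nL_n\le1$, as is the case for $n=1$. Proposition 2, followed by Proposition 1 applied to Step 1, gives

$$
\begin{aligned}
2\eta_n\big(h_n(x_{n+1})-h_n(x)\big)
&\le2\eta_n\langle\nabla h_n(x_n),\,x_{n+1}-x\rangle+\|x_n-x_{n+1}\|^2\\
&\le2\langle x_n-x_{n+1},\,x_{n+1}-x\rangle+\|x_n-x_{n+1}\|^2\\
&=\|x_n-x\|^2-\|x_{n+1}-x\|^2 .
\end{aligned}
$$

This is (4). The choice $x=x_n$ yields $h_n(x_{n+1})\le h_n(x_n)=0$, so $\theta_{n+1}\le\theta_n$ by (3). Hence $\eta_{n+1}L_{n+1}\le\eta_nL_n\le1$, and the lemma follows by induction. □

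We can now prove the main theorem.

**Theorem 1.** *Assume $(A_f)$, $(A_g)$ and $\mathcal S\ne\emptyset$. Then the iterates of Algorithm 1 converge to a point of $\mathcal S$.*

**Proof.** Let $z\in\mathcal S$. By (3), inequality (4) at $x=z$ reads

$$
\|x_{n+1}-z\|^2+2\eta_ng(z)(\theta_n-\theta^*)\le\|x_n-z\|^2+2\eta_ng(x_{n+1})(\theta_n-\theta_{n+1}).
$$

Since $\theta_n\ge\theta_{n+1}$, the last term is at most $2\eta_1M(\theta_n-\theta_{n+1})$. In terms of (2), we obtain

$$
0\le2\eta_\infty\,g(z)\,(\theta_n-\theta^*)\le E_n(z)-E_{n+1}(z). \tag{5}
$$

Thus $E_n(z)$ is nonincreasing and nonnegative, hence convergent. It follows from (2) that $\{x_n\}$ is bounded, and from (5) that $\theta_n\to\theta^*$.

Choose a subsequence $x_{n_k}\to\bar x\in C$. As $f/g$ is continuous on $C$, we have $\bar x\in\mathcal S$, so $E_n(\bar x)$ is nonincreasing. By (2), it tends to $0$ along the subsequence. Therefore $\|x_n-\bar x\|^2\le E_n(\bar x)\to0$. □

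Inequality (5) also gives the rate.

**Theorem 2.** *Under the assumptions of Theorem 1, for every $z\in\mathcal S$ and $N\ge1$,*

$$
\theta_N-\theta^*\le\frac{\|x_1-z\|^2+2\eta_1M(\theta_1-\theta^*)}{2\eta_\infty\,g(z)\,N}.
$$

**Proof.** Sum (5) over $n=1,\dots,N$, and use $\theta_n\ge\theta_N$ and $E_{N+1}(z)\ge0$. □

**Remark 1.** If $\eta_{n_0}\le\underline\eta$ for some $n_0$, then $\eta_\infty=\eta_{n_0}$. Otherwise $\eta_\infty\ge\underline\eta$. Theorem 2 therefore contains both estimates of [4, Theorem 2], with $\theta_1-\theta^*$ in place of $\theta_1$ in the numerator.

**Remark 2.** The proofs use only that the step sizes are nonincreasing, have a positive infimum and satisfy $\eta_1L_1\le1$. Both theorems hold for every such sequence. In particular, they hold for $a=1$ and, when $L_1>0$, for the constant step size $1/L_1$.

**Remark 3.** The proof of [4, Lemma 2] uses the inequalities

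$$
\eta_{n+1}\le\eta_n\,g(x_{n+1})/M\qquad\text{and}\qquad\eta_nL_n\le a
$$

for every $n$. Step 2 enforces them only until the step size freezes. After that, the first fails whenever $g(x_{n+1})<M$, and the second needs control of $\theta_n$ that is not supplied there. Freezing occurs in every run whose limit satisfies $g(\bar x)<M$, since otherwise the step sizes would tend to zero geometrically. Our proof treats both branches together: the induction in Lemma 2 controls $\theta_n$, and the fixed weight in (2) makes the first inequality unnecessary.

## 4. A Numerical Example

The following exact computation is not needed for the proofs. It shows that the second term of (2) cannot be dropped, because the distance to the solution can increase. Consider

$$
\min_{x\in[1/5,\,3]}\frac{6(x^2+1)}{x},
$$

with $f(x)=6(x^2+1)$ and $g(x)=x$. Here $L_f=12$, $L_g=0$, $M=3$, $\mathcal S=\{1\}$ and $\theta^*=12$. Take $x_1=1/5$, $a=3/4$ and $\underline\eta=1/16$. Then $\eta_n=1/16$ for all $n$, and the first two iterates are as follows.

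| $n$ | $x_n$ | $\theta_n$ | $\lvert x_n-1\rvert$ | $E_n(1)$ |
|---|---|---|---|---|
| 1 | 0.2 | 31.2 | 0.8 | 7.84 |
| 2 | 2 | 15 | 1 | 2.125 |

The first step moves away from the solution, while $\theta_n$ and $E_n(1)$ both decrease. The example also illustrates Remark 3, since $\eta_2=1/16$ exceeds $\eta_1g(x_2)/M=1/24$.

## 5. Conclusions

Under the original assumptions of [4], the convergence of the adaptive projection gradient method follows from the projected gradient inequality for $f-\theta_ng$. At the current iterate, this inequality shows that the ratio does not increase, which keeps the step sizes admissible. At a solution, it shows that (2) does not increase, which gives the convergence of the iterates and the $O(1/N)$ bound on the objective values.
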